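# $V$-statistics and Asymptotic Normality: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the central limit theorem of Zhou, Mentch and Hooker for $V$-statistics whose kernel size $k$ grows with $n$, in corrected form. The original statement is false: its centering and Monte Carlo variance overlook repeated observations, and it lacks a tail condition. We keep its variance ratio assumption and show that the conditions we add are necessary and sufficient for asymptotic normality of the standardized statistic. The proof of the limit theorem rests on one Cauchy–Schwarz inequality and one Taylor expansion. It treats complete, incomplete and randomized statistics together.

*Keywords:* $V$-statistics, central limit theorem, Lindeberg condition, ensemble methods.

## 1. Introduction

This paper revisits the limiting distribution of $V$-statistics with a growing kernel. For i.i.d. observations $Z_1,\dots,Z_n$ and a symmetric function $h$ of $k$ arguments, the statistic in question is

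$$
V=n^{-k}\sum_{i_1=1}^n\cdots\sum_{i_k=1}^n h(Z_{i_1},\dots,Z_{i_k}).
$$

When $h$ is the prediction of a base learner, $V$ is the prediction of an ensemble built from all subsamples drawn with replacement. In practice one averages $B$ randomly chosen terms, which gives an *incomplete* statistic $V_B$.

The theory for fixed $k$ goes back to von Mises [15] and Hoeffding [5]. Shieh [14] allowed $k=o(n^{1/4})$ by comparing $V$ with a $U$-statistic. The main theorem of Zhou, Mentch and Hooker [17, Theorem 3.4] removes this restriction, and asserts that $V$ and $V_B$ are asymptotically normal whenever a certain variance ratio tends to zero.

That assertion cannot be proved as printed, because it has counterexamples (Section 3.2). We prove a corrected theorem with the same variance ratio assumption, no further restriction on $k$, and $B\to\infty$ at any rate. A converse shows that, for the statistic standardized by its own mean and variance, the added conditions cannot be weakened.

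The existing argument has four stages:

1. Rewrite $V$ as a $U$-statistic with a weighted composite kernel.
2. Import the limit theorem of [12], which rests on the variance formula for canonical kernels.
3. Pass to $V_B$ through a separate limit theorem for multinomial counts.
4. Treat randomized kernels by a further approximation.

We work instead with a single random evaluation $H$ of the kernel. It involves any $d$ given observations with probability at most $(k/n)^d$, and Cauchy–Schwarz turns this fact into the only variance bound we need. Given the data, $V_B$ is an average of i.i.d. copies of $H$, so a Taylor expansion finishes the proof. The composite kernel is just a conditional expectation of $H$. No canonical kernels, exact variance formulas, multinomial counts or earlier limit theorems for these statistics are used.

Section 2 reviews earlier work. Section 3 contains the counterexamples and the corrected theorem, Section 4 covers randomized ensembles, and Section 5 concludes. The whole proof of the limit theorem is in Appendices A.1 and A.2. Appendix B serves only to show that the statement is sharp. Theorem numbers and comments concerning [12] and [17] refer to their arXiv texts.

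## 2. Related Work on $U$-statistics

A $U$-statistic averages $h$ over subsamples drawn without replacement. Mentch and Hooker [9] and Wager and Athey [16] used $U$-statistics of growing order to study random forests. The basic estimate is that such a statistic differs from its linear projection by at most $(k/n)^2\operatorname{var}h$ in mean square. It is derived from the Hoeffding, or ANOVA, decomposition [3] in [16] and in Peng, Coleman and Mentch [12]. Minsker [10] gives another derivation, and Nikoo, Zhang and Leung [11] obtain the sharp constant.

Our Lemma 3.1 is a form of this estimate, and we do not claim the inequality as new. Its proof uses the ANOVA projections, but only their orthogonality. Combining them with Cauchy–Schwarz is the idea of the variance drop lemma of Madiman and Barron [8]. The first inequality of Lemma 3.1 is also dual to a bound of Galicza and Pete [4, Proposition 2.8].

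For incomplete statistics, conditioning on the data is classical; see Janson [6]. Under Bernoulli sampling, [12] and Leung [7] obtain normal approximations from higher moments of the kernel. RoyChowdhury and Lam [13] study incomplete $U$- and $V$-statistics when the Monte Carlo error is negligible. Our conditions (C1)–(C3) have the form familiar from the martingale central limit theorem [2], although that theorem is not used.

## 3. $V$-statistics

The kernel, its size $k\le n$, and all quantities derived from them may depend on $n$. We suppress this in the notation, and limits are taken as $n\to\infty$.

### 3.1. The Composite Kernel As a Conditional Expectation

Write $Z=(Z_1,\dots,Z_n)$ and $[n]=\{1,\dots,n\}$. Let $I$ be uniform on $[n]^k$ and independent of $Z$, and put $H=h(Z_{I_1},\dots,Z_{I_k})$. Then

$$
V=\mathbb E[H\mid Z],\qquad V_B=\frac1B\sum_{b=1}^B H_b,
$$

where $H_1,\dots,H_B$ are conditionally i.i.d. copies of $H$ given $Z$.

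Given $I$, and independently of $Z$, choose $S$ uniformly among the $k$-subsets of $[n]$ that contain every entry of $I$. By symmetry, $S$ is a uniform $k$-subset. If $u(b)$ is the number of distinct entries of a tuple $b$, Bayes' rule gives

$$
\phi^*(Z_s):=\mathbb E[H\mid Z,S=s]=\frac{\binom nk}{n^k}\sum_{b\in s^k}\binom{n-u(b)}{k-u(b)}^{-1}h(Z_b).
$$

This is the composite kernel of [17]. We will use only its symmetry and the tower property $V=\mathbb E[\phi^*(Z_S)\mid Z]$.

Define

$$
\mu=\mathbb EV,\qquad g(Z_1)=\mathbb E[\phi^*(Z_1,\dots,Z_k)\mid Z_1]-\mu,
$$

$$
\zeta_1^*=\mathbb Eg(Z_1)^2,\qquad \zeta_k^*=\operatorname{var}\phi^*(Z_1,\dots,Z_k),\qquad a^2=\frac{k^2}{n}\zeta_1^*,\qquad \tau^2=\operatorname{var}H.
$$

Since $\mathbb P(i\in S)=k/n$, we have $\mathbb E[V\mid Z_i]-\mu=(k/n)g(Z_i)$. The linear projection of $V-\mu$ is therefore

$$
L=\frac kn\sum_{i=1}^n g(Z_i),\qquad \operatorname{var}L=a^2 .
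$$

The variance ratio assumption of [17], which presupposes $\zeta_1^*>0$ and $\zeta_k^*<\infty$, is

$$
\rho:=\frac{\zeta_k^*}{n\zeta_1^*}\to0. \tag{1}
$$

Let $J=(I,S)$ denote the randomness that does not come from the data.

**Lemma 3.1.** *Let $F=f(Z,J)$ be square integrable. Suppose that, for each value of $J$, it depends on $Z$ only through $(Z_i)_{i\in S}$. Then $\bar F=\mathbb E[F\mid Z]$ satisfies*

$$
\operatorname{var}\bar F\le\frac kn\operatorname{var}F,\qquad
\operatorname{var}\Big(\bar F-\sum_{i=1}^n\mathbb E[F\mid Z_i]\Big)\le\Big(\frac kn\Big)^2\operatorname{var}F .
$$

### 3.2. Counterexamples to the Original Statement

Let $\theta$ and $\zeta_k<\infty$ be the mean and variance of $h(Z_1,\dots,Z_k)$, and let $\zeta_1=\operatorname{var}\mathbb E[h(Z_1,\dots,Z_k)\mid Z_1]$. Theorem 3.4 of [17] states that (1) implies

$$
\frac{V-\theta}{a}\xrightarrow{d}\mathcal N(0,1),\qquad
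\frac{V_B-\theta}{\sqrt{a^2+\zeta_k/B}}\xrightarrow{d}\mathcal N(0,1). \tag{2}
$$

**Example 1 (the constants).** Let the $Z_i$ be standard normal, let $k=\lfloor\sqrt n\rfloor$, and let

$$
h(z_1,\dots,z_k)=\frac1k\sum_{j=1}^k z_j+\mathbf 1\{z_j=z_l\text{ for some }j\ne l\}.
$$

Almost surely, the indicator in $H$ records whether $I$ has a repeated entry. This event is independent of $S$ by symmetry, and has probability $p_n\to p=1-e^{-1/2}$. Hence $\phi^*(Z_S)=k^{-1}\sum_{i\in S}Z_i+p_n$, so that $\rho=k/n\to0$ and $a=n^{-1/2}$. But $\theta=0$, and

$$
\frac{V-\theta}{a}=\frac1{\sqrt n}\sum_{i=1}^n Z_i+\sqrt n\,p_n\xrightarrow{P}\infty .
$$

The Monte Carlo variance is also wrong, since $\zeta_k=1/k\to0$ while $\tau^2\to p(1-p)$. For $B=n$, Theorem 3.2 below gives $\sqrt n(V_B-\mu)\xrightarrow{d}\mathcal N(0,1+p(1-p))$, whereas the denominator in (2) is asymptotic to $n^{-1/2}$.

**Example 2 (the tails).** Let the $Z_i$ be uniform on $[0,1]$, let $k=\lfloor n^{1/5}\rfloor$, and let

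$$
h(z_1,\dots,z_k)=k^{3/2}\sum_{j=1}^k\mathbf 1\{z_j\le k^{-5}\}.
$$

The kernel is additive, so $\phi^*=h$, $\mu=\theta$ and $\rho=k/n\to0$. However, $(V-\theta)/a$ is a standardized $\operatorname{Binomial}(n,k^{-5})$ variable, and it converges to a centered $\operatorname{Poisson}(1)$ law.

Here $k=o(n^{1/4})$, $k^2\zeta_1\to1$, and $V$ equals the corresponding $U$-statistic. A tail condition is thus needed in Theorem 3.3 of [17] and Theorem 1 of [12] as well.

### 3.3. Asymptotic Normality

To cover both candidates for the Monte Carlo variance, $\zeta_k$ and $\tau^2$, let $v=v_n\ge0$ be any sequence of constants. Set

$$
\sigma^2=a^2+\frac vB,\qquad \alpha=\frac{a^2}{\sigma^2},\qquad \beta=\frac{v}{B\sigma^2}=1-\alpha,
$$

$$
\xi_i=\frac{k\,g(Z_i)}{n\sigma},\qquad X=\frac{H-\mu}{B\sigma},\qquad Q=B\,\mathbb E[X^2\mid Z].
$$

We consider two Lindeberg conditions and a weak law for the mean square of the kernel evaluations.

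- **(C1)** $n\,\mathbb E[\xi_1^2\mathbf 1\{|\xi_1|>\varepsilon\}]\to0$ for every $\varepsilon>0$.
- **(C2)** $B\,\mathbb E[X^2\mathbf 1\{|X|>\varepsilon\}\mid Z]\xrightarrow{P}0$ for every $\varepsilon>0$.
- **(C3)** $Q-\beta\xrightarrow{P}0$.

The complete case is denoted by $B=\infty$. There $V_B=V$, $\sigma=a$ and $\beta=0$, and every term involving $X$ is read as zero, so only (C1) remains.

**Theorem 3.2.** *Assume (1), and let $B\to\infty$ or $B=\infty$. Under (C1)–(C3),*

$$
T:=\frac{V_B-\mu}{\sqrt{\frac{k^2}{n}\zeta_1^*+\frac vB}}\xrightarrow{d}\mathcal N(0,1). \tag{3}
$$

*Condition (C1) holds if the sequence $g(Z_1)^2/\zeta_1^*$ is uniformly integrable. Conditions (C2) and (C3) hold if $v=\tau^2<\infty$ and the sequence $(H-\mu)^2/\tau^2$ is uniformly integrable.*

*Remark.* If $|h|\le C$ for a constant $C$ and $\liminf\zeta_k^*>0$, then (1) already implies all three conditions with $v=\tau^2$. Indeed, $|\xi_1|\le2C\sqrt{\rho/\zeta_k^*}\to0$, and $(H-\mu)^2/\tau^2$ is bounded because $\tau^2\ge\zeta_k^*$.

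The choice $v=\tau^2$ gives the true asymptotic variance. This follows from

$$
\operatorname{var}V_B=\Big(1-\frac1B\Big)\operatorname{var}V+\frac{\tau^2}{B},\qquad a^2\le\operatorname{var}V\le(1+\rho)a^2, \tag{4}
$$

where the identity is the law of total variance and the bounds follow from (5) below. For this choice the theorem is sharp.

**Proposition 3.3.** *Assume (1). In the incomplete case, let $v=\tau^2<\infty$.*

1. *If $B\to\infty$ or $B=\infty$, then (3) implies (C1)–(C3).*
2. *If $B$ is a fixed integer, then (3) holds if and only if $(H-\mu)/\tau\xrightarrow{d}\mathcal N(0,1)$.*

Passing to subsequences, these results decide (3) for every sequence of ensemble sizes. Appendix B.2 shows that (C3) does not follow from the other assumptions.

We can now say when the original constants may be used.

**Corollary 3.4.** *Assume (1).*

1. *The first limit in (2) holds if and only if $\mu-\theta=o(a)$ and (C1) holds with $\sigma=a$.*
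2. *Let $B\to\infty$ and $v=\tau^2<\infty$, and suppose that $\tau^2-\zeta_k=o(B\sigma^2)$. The second limit in (2) holds if and only if $\mu-\theta=o(\sigma)$ and (C1)–(C3) hold.*

The assumption on $\tau^2-\zeta_k$ says that the denominator in (2) is asymptotic to the standard deviation of $V_B$. Without it, Theorem 3.2 with $v=\zeta_k$ still gives sufficient conditions, but we do not claim a converse.

*Remark.* Theorem 3.3 of [17] assumes $k=o(n^{1/4})$, $\lim k^2\zeta_1>0$ and $\zeta_k/(n\zeta_1)\to0$. Its proof also uses a uniform bound $\mathbb Eh(Z_b)^2\le C^2$ over all index tuples $b$. These assumptions imply (1), $\zeta_1^*\sim\zeta_1$, $\tau^2\sim\zeta_k$ and $\mu-\theta=o(a)$; see Appendix A.3. In that regime the original constants are correct.

## 4. Randomized Ensembles

In a random forest, each base learner receives its own independent random seed $\omega$. Put $H=h(Z_{I_1},\dots,Z_{I_k};\omega)$ and $J=(I,S,\omega)$, and assume $\mathbb EH^2<\infty$. Then $V=\mathbb E[H\mid Z]$ is the complete statistic with kernel $\mathbb E_\omega h$, and $\phi^*$ is the corresponding composite kernel. The variance $\tau^2$ now includes the variation due to $\omega$.

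Lemma 3.1, Theorem 3.2 and Proposition 3.3 hold in this setting with the same proofs, because $J$ is still independent of $Z$ and $H$ still involves only the observations in $S$. This gives the corrected forms of Corollary 6.1 and Theorem 6.2 of [17]. The assumption $\lim k^2\zeta_1^*>0$ made there is not needed.

## 5. Conclusion

Viewing a $V$-statistic as the conditional mean of one random kernel evaluation reduces its central limit theorem to a variance bound and a Taylor expansion. The variance ratio assumption makes $V$ asymptotically linear, and (C1)–(C3) decide whether the limit is normal. When repeated observations matter, the center and the Monte Carlo variance should be computed under sampling with replacement.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

We may assume $\mathbb EF=0$. Let $E_i$ integrate out $Z_i$, holding $J$ and the other observations fixed. By Fubini's theorem, the $E_i$ are commuting orthogonal projections in $L^2$. They also commute with $\mathbb E[\,\cdot\mid Z]$, which integrates out $J$. The operators

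$$
P_A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i,\qquad A\subseteq[n],
$$

are therefore mutually orthogonal projections whose sum is the identity.

Since $(1-E_i)F=0$ on $\{i\notin S\}$, we have $P_A\bar F=\mathbb E[\mathbf 1\{A\subseteq S\}P_AF\mid Z]$. As $S$ is a uniform $k$-subset independent of $Z$, Cauchy–Schwarz gives

$$
\mathbb E(P_A\bar F)^2\le\mathbb P(A\subseteq S)\,\mathbb E(P_AF)^2\le(k/n)^{|A|}\,\mathbb E(P_AF)^2 .
$$

Now $P_\emptyset\bar F=0$ and $P_{\{i\}}\bar F=\mathbb E[F\mid Z_i]$. Summing over $|A|\ge1$ proves the first inequality, and summing over $|A|\ge2$ proves the second. ∎

### A.2. Proof of Theorem 3.2

Apply Lemma 3.1 to $F=\phi^*(Z_S)$. It gives

$$
\mathbb E(V-\mu-L)^2\le(k/n)^2\zeta_k^*=\rho a^2. \tag{5}
$$

It also gives $a^2\le\operatorname{var}V\le(k/n)\zeta_k^*$, so that $k/n\le\rho\to0$. Put $\Lambda=L/\sigma=\sum_i\xi_i$. Then $\mathbb E\Lambda^2=\alpha\le1$, and (5) shows that $(V-\mu)/\sigma=\Lambda+o_P(1)$.

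*The limit.* Fix $t\in\mathbb R$ and let $\Psi=B\,\mathbb E[e^{itX}-1-itX\mid Z]$. Note that $\operatorname{Re}\Psi\le0$ and $|\Psi|\le t^2Q/2$. Given $Z$, the variable $T$ is a sum of $B$ independent copies of $X$, so

$$
\mathbb E[e^{itT}\mid Z]=\Big(1+\frac{it(V-\mu)/\sigma+\Psi}{B}\Big)^B .
$$

By (C3), $Q=O_P(1)$. Since $(1+w/B)^B\to e^w$ uniformly on bounded subsets of $\mathbb C$, bounded convergence yields

$$
\mathbb Ee^{itT}=\mathbb Ee^{it\Lambda+\Psi}+o(1). \tag{6}
$$

In the complete case, (6) holds with $\Psi=0$ directly from (5).

The Taylor bound $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)$ gives, for every $\varepsilon>0$,

$$
|\Psi+t^2Q/2|\le\varepsilon|t|^3Q+t^2B\,\mathbb E[X^2\mathbf 1\{|X|>\varepsilon\}\mid Z].
$$

Hence $\Psi=-\beta t^2/2+o_P(1)$ by (C2) and (C3). The same bound, with (C1), gives $n(\mathbb Ee^{it\xi_1}-1)=-\alpha t^2/2+o(1)$. Substituting in (6),

$$
\mathbb Ee^{itT}=e^{-\beta t^2/2}\big(\mathbb Ee^{it\xi_1}\big)^n+o(1)=e^{-(\alpha+\beta)t^2/2}+o(1).
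$$

Since $\alpha+\beta=1$, this proves (3).

*The sufficient conditions.* Let $G_1=g(Z_1)^2/\zeta_1^*$. Since $\xi_1^2=\alpha G_1/n$, the expression in (C1) is at most $\mathbb E[G_1\mathbf 1\{G_1>\varepsilon^2n\}]$, which tends to zero under uniform integrability.

Now let $v=\tau^2$ and $G=(H-\mu)^2/\tau^2$, so that $X^2=\beta G/B$ and $Q=\beta\,\mathbb E[G\mid Z]$. The expression in (C2) has mean at most $\mathbb E[G\mathbf 1\{G>\varepsilon^2B\}]\to0$. For (C3), apply Lemma 3.1 to $\min(G,M)$, whose variance is at most $M\,\mathbb EG=M$. This gives

$$
\mathbb E\big|\mathbb E[G\mid Z]-1\big|\le\sqrt{Mk/n}+2\,\mathbb E(G-M)_+ .
$$

Let $n\to\infty$ and then $M\to\infty$. ∎

### A.3. Proof of Corollary 3.4 and the Subsequent Remark

In both parts of the corollary, the denominator in (2) is asymptotic to $\sigma$. The limit in (2) is therefore equivalent to $T+d_n\xrightarrow{d}\mathcal N(0,1)$, where $d_n=(\mu-\theta)/\sigma$.

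We have $\mathbb ET=0$, and $\mathbb ET^2\le1+\rho$ by (4). If the limit holds, tightness makes $d_n$ bounded, and uniform integrability then gives $d_n=\mathbb E(T+d_n)\to0$. Thus the limit is equivalent to (3) together with $d_n\to0$. Theorem 3.2 and Proposition 3.3 finish the proof.

For the remark, let $\delta\le k^2/n=o(n^{-1/2})$ be the probability that $I$ has a repeated entry. Conditioning on that event gives $V=(1-\delta)U+\delta V'$, where $U$ is the $U$-statistic with kernel $h$ and $\|U\|_2,\|V'\|_2\le C$. So $\|V-U\|_2\le2C\delta$. Taking means and linear projections,

$$
|\mu-\theta|\le2C\delta,\qquad \big|a-k\sqrt{\zeta_1/n}\big|\le2C\delta .
$$

Since $\lim k^2\zeta_1>0$, it follows that $\zeta_1^*\sim\zeta_1$ and $\mu-\theta=o(a)$.

The same conditioning gives $|\tau^2-\zeta_k|\le C^2\delta+|\mu^2-\theta^2|\le5C^2\delta$. By Bessel's inequality, $\zeta_k\ge k\zeta_1\ge c/k$ for some $c>0$ and all large $n$. As $k\delta\to0$, we get $\tau^2\sim\zeta_k$. Finally, $\rho\le\tau^2/(n\zeta_1^*)\sim\zeta_k/(n\zeta_1)\to0$. ∎

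## Appendix B. A Closer Look at the Conditions

### B.1. Proof of Proposition 3.3

Let $f_t(x)=(e^{itx}-1-itx)/x^2$, extended continuously to $[-\infty,\infty]$ by $f_t(0)=-t^2/2$ and $f_t(\pm\infty)=0$. We use Kolmogorov's formula [1, Section 28]: for a finite measure $\kappa$ on $\mathbb R$, the function $t\mapsto\exp\int f_t\,d\kappa$ is the characteristic function of a law with mean zero and variance $\kappa(\mathbb R)$.

The second derivative of the exponent is $-\int e^{itx}\,d\kappa$. Hence, if this law has a finite fourth moment, its third and fourth cumulants are $\int x\,d\kappa$ and $\int x^2\,d\kappa$.

**Part 1.** We restore the subscript $n$. It suffices to show that every subsequence has a further subsequence along which (C1)–(C3) hold.

*Passing to a limit.* Define a measure and a random measure on $[-\infty,\infty]$ by

$$
\nu_n(D)=n\,\mathbb E[\xi_1^2\mathbf 1\{\xi_1\in D\}],\qquad
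K_n(D)=B\,\mathbb E[X^2\mathbf 1\{X\in D\}\mid Z].
$$

Their masses are $\alpha_n$ and $Q_n$, with $\mathbb EQ_n=\beta_n\le1$. Measures of bounded mass on a compact metric space form a weakly compact set. Along a subsequence, therefore,

$$
\alpha_n\to\alpha,\qquad \beta_n\to\beta=1-\alpha,\qquad \nu_n\to\nu,\qquad (\Lambda_n,K_n)\xrightarrow{d}(\Lambda,K).
$$

The mass of $\nu$ is $\alpha$, and the expected mass of $K$ is at most $\beta$ by Fatou's lemma.

The derivation of (6) used (C3) only through $Q_n=O_P(1)$, which holds here. Also $\Psi=\int f_t\,dK_n$ and $\mathbb Ee^{it\Lambda_n}=(1+n^{-1}\int f_t\,d\nu_n)^n$. Taking limits and using (3),

$$
\mathbb Ee^{it\Lambda}=\exp\int f_t\,d\nu,\qquad
\mathbb E\exp\Big(it\Lambda+\int f_t\,dK\Big)=e^{-t^2/2}.
$$

Given $(\Lambda,K)$, let $Y$ have characteristic function $\exp\int f_t\,dK$. Then $\Lambda+Y$ is standard normal.

Put $Q=K(\mathbb R)$. Comparing variances gives $1=\nu(\mathbb R)+\mathbb EQ$. It follows that $\operatorname{var}\Lambda=\alpha$, that $\mathbb EQ=\beta$, and that almost surely neither $\nu$ nor $K$ charges $\pm\infty$. In particular $Q_n\xrightarrow{d}Q$ with convergence of means, so the $Q_n$ are uniformly integrable.

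*A cross-moment bound.* Given $J$, the $n-k$ variables $\xi_i$ with $i\notin S$ are independent of the pair $(X,\sum_{i\in S}\xi_i)$. Therefore

$$
\Big|\mathbb E\int e^{it(\Lambda_n+x/3)}\,dK_n\Big|
=B\,\big|\mathbb E[X^2e^{it(\Lambda_n+X/3)}]\big|
\le\beta_n\big|\mathbb Ee^{it\Lambda_n}\big|^{1-k/n}.
$$

We may pass to the limit because $k/n\to0$, $K$ does not charge $\pm\infty$, and the $Q_n$ are uniformly integrable. Using $y^2/2\ge1-\cos y$, we obtain

$$
\frac{t^2}{2}\,\mathbb E\int(\Lambda+x/3)^2\,dK\ \ge\ \beta\big(1-|\mathbb Ee^{it\Lambda}|\big).
$$

Dividing by $t^2/2$ and letting $t\to0$ gives

$$
\mathbb E\int(\Lambda+x/3)^2\,dK\ge\alpha\beta. \tag{7}
$$

*Fourth moments.* Since $\Lambda=\mathbb E[\Lambda+Y\mid\Lambda,K]$, both $\Lambda$ and $Y$ have finite fourth moments. Expanding $\mathbb E(\Lambda+Y)^4=3$ with the cumulants above, and then using (7),

$$
\begin{aligned}
3&=\mathbb E\Lambda^4+\mathbb E\int(6\Lambda^2+4\Lambda x+x^2)\,dK+3\,\mathbb EQ^2\\
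&=3\alpha^2+\int x^2\,d\nu+6\,\mathbb E\int(\Lambda+x/3)^2\,dK+\frac13\,\mathbb E\int x^2\,dK+3\,\mathbb EQ^2\\
&\ge3(\alpha+\beta)^2+\int x^2\,d\nu+\frac13\,\mathbb E\int x^2\,dK+3\operatorname{var}Q .
\end{aligned}
$$

As $\alpha+\beta=1$, the last three terms vanish. So $\nu$ is concentrated at zero, and almost surely $K$ is concentrated at zero and $Q=\beta$. These three facts give (C1), (C2) and (C3) along the subsequence.

**Part 2.** Apply Lemma 3.1 to the real and imaginary parts of $e^{itX}$. Since $k/n\to0$, we get $\mathbb E[e^{itX}\mid Z]-\mathbb Ee^{itX}\xrightarrow{P}0$, and hence

$$
\mathbb Ee^{itT}=(\mathbb Ee^{itX})^B+o(1).
$$

Also $a^2\le\operatorname{var}V\le(k/n)\tau^2$, so $\sqrt B\,X=(1+o(1))(H-\mu)/\tau$. In particular, the laws of $X$ are tight. The characteristic function $\varphi$ of any subsequential limit is continuous with $\varphi(0)=1$. It therefore satisfies $\varphi(t)^B=e^{-t^2/2}$ for all $t$ if and only if $\varphi(t)=e^{-t^2/(2B)}$ for all $t$. ∎

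### B.2. Condition (C3) Is Not Redundant

Let $Z_i=(u_i,e_i)$, where $u_i$ is uniform on $[0,1]$ and $e_i$ is an independent uniform sign. Take $k=\lfloor n^{1/5}\rfloor\ge2$, $B=n$, $v=\tau^2$ and

$$
h=\frac1k\sum_{j=1}^k e_j+k^2\Big(\prod_{j=1}^k e_j\Big)\mathbf 1\Big\{u_1,\dots,u_k\text{ are distinct and }\min_j u_j\le k^{-5}\Big\}.
$$

Write $H=H'+H''$ for the two terms. Then $\mathbb E[H''\mid Z_i]=0$ for each $i$, $\mathbb E(H')^2\to0$ and $\mathbb E(H'')^2\to1$. Hence $\mu=\theta=0$, $\zeta_1^*=k^{-2}$, $\tau^2\to1$, $\zeta_k\to1$ and $\beta\to1/2$.

Assumption (1) holds because $\rho\le k^2\tau^2/n$. Conditions (C1) and (C2) hold because $|\xi_1|\le n^{-1/2}$ and $|X|\le(1+k^2)/\sqrt n\to0$.

With probability tending to $e^{-1}$, however, every $u_i$ exceeds $k^{-5}$. On that event $Q\le\mathbb E[(H')^2\mid Z]$, and this bound tends to zero in probability. Thus (C3) fails, and by Proposition 3.3 so does (3).
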